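\documentclass[reprint,amsmath,amssymb,pra]{revtex4-1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Quantum Communication Bound for Distributed Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the attributes and the labels of a training set are stored on different machines, communication can dominate the cost of fitting a model. Tang \emph{et al.} gave a quantum scheme for least-square fitting and softmax regression with cost $O(\log_2(N)/\epsilon)$ qubits, for $N$ data points and standard error $\epsilon$. We give a short, self-contained proof of this bound. The two parties prepare an approximate eigenvector of a fixed tridiagonal matrix, and the approximate eigenvalue is the inner product of their data. A single identity then gives the exact mean and variance of the measured estimate. The argument needs no analysis of phase estimation and no binary expansion of the data. For correlation and Hamming distance it attains the originally stated error, qubit count and oracle count, constants included.
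\end{abstract}

\maketitle

Training data are often collected at several sites, and moving them to one place can cost more than the learning itself. Tang \emph{et al.}~\cite{tang} showed that a quantum channel reduces this cost for two basic models, least-square fitting and softmax regression. Both reduce to inner products between vectors held by different parties. Classically, estimating such an inner product to precision $\epsilon$ takes $\Omega(1/\epsilon^2)$ bits for long vectors~\cite{cr,hadar}, whereas the quantum cost grows only as $1/\epsilon$.

Here we derive the quantum bound directly from the addition formula for the cosine. The idea is to measure the inner product as the value of an observable. Its standard error is then the length of one vector, which can be written down explicitly.

We use the setting of Ref.~\cite{tang}. Alice holds $N\ge2$ attribute vectors $\boldsymbol{x}_i\in\mathbb{R}^M$, Bob holds the labels $y_i$, and Alice announces the result. Local operations are free, and no entanglement is shared in advance. The cost $\mathcal C$ is the number of qubits exchanged. We also count calls to the local oracles, which write entry $i$ of a party's vector into a work register, or erase it, in superposition over $i$. Bounds on the size and conditioning of the data are public. The \emph{standard error} of an estimate $\hat z$ of $z$ is $(\E|\hat z-z|^2)^{1/2}$, taken over measurement outcomes for fixed data, so it includes any bias. We write $n=\lceil\log_2N\rceil$, take $0<\epsilon\le1$, and use a bar for the average over $i$.

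The proof in Ref.~\cite{tang} has two layers. The first runs quantum counting~\cite{bht,bhmt} while the index register travels between the parties~\cite{bcw}. The second splits real numbers into binary digits and divides an error budget among them. Known encodings of real numbers into amplitudes~\cite{kos,rall} remove the second layer; see Ref.~\cite{ring} for a recent two-party inner product test. The shortest route we know of is such an encoding followed by amplitude estimation~\cite{bhmt}, and it keeps all of the first layer. One diagonalizes the Grover operator, computes the distribution after a Fourier transform, bounds its tails, and converts the error of an angle into that of a probability. A bound on the standard error also needs the tails to be suppressed, by repetition or by a tapered control register. Methods without the Fourier transform use adaptive or randomized schedules and concentration bounds instead~\cite{ar,ek}.

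The components of our circuit have earlier sources. The cosine-shaped control state comes from optimal phase measurement~\cite{lp,bdm}, and Ref.~\cite{babbush} uses it to control both a walk and its inverse. Our observable is a truncated Susskind--Glogower cosine operator~\cite{sg}. Equation~\eqref{eq:step} below is the usual relation behind Grover iteration. Bias is removed by rescaling in Refs.~\cite{acgn,lulin}, and Ambainis, Gily\'en and Kokainis~\cite{agk} use phase estimation to construct unbiased amplitude estimators with Heisenberg-limited variance. Our contribution is the identity~\eqref{eq:key}, which replaces the whole analysis of the first layer.

We prove the main result of Ref.~\cite{tang} in the following form (Table~\ref{tab}).
\begin{enumerate}
\item[(i)] For two $N$-bit strings, let $p$ be their inner product or their Hamming distance, divided by $N$. For every integer $T\ge1$, Alice can estimate $p$ with standard error at most $2\sqrt{p(1-p)}/(T+1)$, using $2(n+1)T$ qubits and $4T$ oracle calls.
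\item[(ii)] For normalized data with condition number $\kappa$, she can estimate each least-square parameter with standard error at most $\epsilon$, using $O(M\kappa\log_2(N)/\epsilon)$ qubits and $O(M\kappa/\epsilon)$ oracle calls in total.
\item[(iii)] For normalized data with $q$ classes, she can estimate all label-dependent terms of the softmax equations with standard error at most $\epsilon$, using $O(Mq\log_2(N)/\epsilon)$ qubits. The same error in the parameters costs a further conditioning factor $\kappa_s$, as made precise below.
\end{enumerate}
With $T=2^t-1$, the three expressions in (i) are exactly those stated in Ref.~\cite{tang}.

\begin{table*}
\renewcommand\arraystretch{1.4}
\caption{Qubits exchanged to reach standard error $\epsilon$, with $n=\lceil\log_2N\rceil$. Real data are normalized to $[-1,1]$. The conditioning factors $\kappa$ and $\kappa_s$ are defined in the sections on the two models.}
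\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
Problem & Stated in Ref.~\cite{tang} & Proved here\\
\hline
Correlation, Hamming distance & $O(\log_2(N)/\epsilon)$ & $2(n+1)/\epsilon$\\
Least-square parameters & $O(M\kappa\log_2(N)/\epsilon)$ & $4M\kappa(n+2)/\epsilon$\\
Softmax equations & $O(Mq\log_2(N)/\epsilon)$ & $4Mq(n+2)/\epsilon$\\
Softmax parameters & $O(Mq\kappa\log_2(N)/\epsilon)$ & $O(Mq\kappa_s\,n/\epsilon)$\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\paragraph*{Estimating correlation.}
Let Alice and Bob hold $x,y\in\{0,1\}^N$. Their correlation coefficient is determined by $\overline x$, $\overline y$ and $p=\overline{xy}$. Bob can send $N\overline y$ in $n+1$ bits, so the task is to estimate $p$. Put
\begin{equation}
\ket a=\frac1{\sqrt N}\sum_{i=1}^N\ket i,\qquad B\ket i=(-1)^{x_iy_i}\ket i .
\label{eq:binary}
\end{equation}
Then $\mu\equiv\bra aB\ket a=1-2p$.

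The parties can apply $B$, controlled by a qubit $c$ of Alice's, in one round trip. Alice queries $x_i$ and sends $\ket i\ket{cx_i}$. Bob queries $y_i$, applies the phase $(-1)^{cx_iy_i}$, erases $y_i$, and returns the message. Alice then erases $cx_i$ and $x_i$. This takes $2(n+1)$ qubits and four oracle calls.

The scheme for estimating $\mu$ uses only that $\ket a$ is a unit vector known to Alice and that $B$ is Hermitian and unitary. Let $R=2\ket a\bra a-I$ and $G=BR$, so that $G^{-1}=RB$. The vector $\ket b=(B-\mu)\ket a$ is orthogonal to $\ket a$ and has squared norm $1-\mu^2$. Since $R$ fixes $\ket a$ and negates $\ket b$,
\begin{equation}
G^{\pm1}\ket a=\mu\ket a\pm\ket b .
\label{eq:step}
\end{equation}

Alice keeps a clock register with basis $\ket{-T},\dots,\ket T$, and sets $\alpha=\pi/(2T+2)$. The angles $k\alpha$ and $(T+1-k)\alpha$ are complementary. Pairing them for $1\le k\le T$ gives
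\begin{equation}
\sum_{k=-T}^{T}\sin^2k\alpha=T,\qquad \sum_{k=-T}^{T}\cos^2k\alpha=T+1 .
\label{eq:sums}
\end{equation}
The parties prepare the unit vector
\begin{equation}
\ket\Psi=\frac1{\sqrt{T+1}}\sum_{k=-T}^{T}\cos(k\alpha)\,\ket k\otimes G^k\ket a
\label{eq:state}
\end{equation}
in $T$ round trips. Alice starts from the same superposition with $\ket a$ in place of $G^k\ket a$. In round $r=1,\dots,T$, she applies $R$ if $k\ge r$, then they jointly apply $B$ if $|k|\ge r$, and then she applies $R$ if $k\le-r$. Each control bit is computed from the clock and erased after use. The clock itself is never sent.

Finally Alice measures, on the clock, the observable
\begin{equation}
K=\frac1{2\cos\alpha}\sum_{k=-T}^{T-1}\bigl(\ket k\bra{k+1}+\ket{k+1}\bra k\bigr),
\end{equation}
which does not depend on the data. The outcome is her estimate $\hat\mu$.

To find its error, note that $K$ adds the two neighbors of each clock component and divides by $2\cos\alpha$. By Eq.~\eqref{eq:step} and the addition formula,
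\begin{align*}
&\frac1{2\cos\alpha}\sum_\pm\cos\bigl((k\pm1)\alpha\bigr)\,G^{k\pm1}\ket a\\
&\qquad=\mu\cos(k\alpha)\,G^k\ket a-\tan\alpha\,\sin(k\alpha)\,G^k\ket b .
\end{align*}
This also gives the end components $k=\pm T$, because the missing neighbor has coefficient $\cos((T+1)\alpha)=0$. Hence
\begin{equation}
(K-\mu)\ket\Psi=-\frac{\tan\alpha}{\sqrt{T+1}}\sum_{k=-T}^{T}\sin(k\alpha)\,\ket k\otimes G^k\ket b .
\label{eq:key}
\end{equation}
The right side is orthogonal to $\ket\Psi$ term by term, so $\E\hat\mu=\bra\Psi K\ket\Psi=\mu$. Its squared norm is $\bra\Psi(K-\mu)^2\ket\Psi$, the mean square error. By Eq.~\eqref{eq:sums},
\begin{equation}
\E(\hat\mu-\mu)^2=(1-\mu^2)\frac{T\tan^2\alpha}{T+1}\le\frac{4(1-\mu^2)}{(T+1)^2},
\label{eq:var}
\end{equation}
where we used $\tan\alpha\le4\alpha/\pi$, true on $[0,\pi/4]$ by convexity.

For the choice~\eqref{eq:binary} we have $1-\mu^2=4p(1-p)$. Thus $\hat p=(1-\hat\mu)/2$ has standard error at most $2\sqrt{p(1-p)}/(T+1)$, which proves (i) for the inner product. Taking $T=\lfloor1/\epsilon\rfloor$ gives error at most $\epsilon$ with
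\begin{equation}
\mathcal C=2(n+1)T\le\frac{2(n+1)}{\epsilon}.
\end{equation}

We remark that some change to the circuit of Ref.~\cite{tang} is needed to obtain (i). That circuit uses a uniform clock of size $D=2^t$. Write $p=\sin^2\omega$ and $\omega_j=\pi j/D$ for $0\le j<D$. The output is distributed as $\sin^2\omega_j$, where $j$ has probability $\sin^2(D\omega)/[D^2\sin^2(\omega_j-\omega)]$~\cite{bhmt}. Its error is $\sin(\omega_j-\omega)\sin(\omega_j+\omega)$, so its mean square error is $\sin^2(D\omega)/(2D)$. The error is therefore $O(1/D)$ with constant probability, but the standard error can be of order $D^{-1/2}$. This remark is not used below.

\paragraph*{Estimating the Hamming distance.}
If $x$ and $y$ differ in $d$ places, take $B\ket i=(-1)^{x_i+y_i}\ket i$, so that $\mu=1-2d/N$. To apply $B$ controlled by $c$, Alice applies the phase $(-1)^{cx_i}$ and sends $\ket i\ket c$. Bob applies $(-1)^{cy_i}$ and returns the message. A round trip again takes $2(n+1)$ qubits and four oracle calls, and Eq.~\eqref{eq:var} completes the proof of (i).

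In particular, take $\epsilon=1/(2\sqrt N)$. By Chebyshev's inequality, $O(\sqrt N\log_2N)$ qubits distinguish $d\le N/2-\sqrt N$ from $d\ge N/2+\sqrt N$ with probability at least $3/4$. A classical protocol for this gap-Hamming problem needs $\Omega(N)$ bits~\cite{cr}.

\paragraph*{Least-square fitting.}
Real vectors require only a different $B$. Suppose $|x_i|\le U$ and $|y_i|\le V$. For $s\in[-1,1]$, the matrix
\[
W(s)=\begin{pmatrix}s&\sqrt{1-s^2}\\ \sqrt{1-s^2}&-s\end{pmatrix}
\]
is Hermitian and unitary, with $\bra0W(s)\ket0=s$. Take $\ket a=N^{-1/2}\sum_i\ket i\ket0\ket0$ and
\begin{equation}
B=\sum_i\ket i\bra i\otimes W(x_i/U)\otimes W(y_i/V),
\label{eq:real}
\end{equation}
so that $\mu=\overline{xy}/(UV)$. Alice applies her factor, controlled by $c$, and sends the index, $c$ and the last qubit. Bob applies his factor, controlled by $c$, and returns them. Each party queries its entry once and erases it once.

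By Eq.~\eqref{eq:var}, $UV\hat\mu$ estimates $\overline{xy}$ with standard error at most $2UV/(T+1)$. Choose $T=\lfloor2UV/\epsilon\rfloor$; if this is zero, the estimate $0$ suffices. One real inner product thus takes at most $8UV/\epsilon$ oracle calls and
\begin{equation}
\mathcal C=2(n+2)T\le\frac{4UV(n+2)}{\epsilon}.
\label{eq:ip}
\end{equation}

Now let $\boldsymbol X$ be the $N\times M$ matrix with rows $\boldsymbol x_i^T=(1,x_{i,1},\dots,x_{i,M-1})$. As in Ref.~\cite{tang}, $\boldsymbol A=\boldsymbol X^T\boldsymbol X/N$ is invertible and $\kappa=\|\boldsymbol A^{-1}\|_\infty\|\boldsymbol A\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. The least-square parameters are
\begin{equation}
\lambda_j=\frac1N\sum_iZ_{ji}\,y_i,\qquad \boldsymbol Z=\boldsymbol A^{-1}\boldsymbol X^T .
\end{equation}
Alice computes $\boldsymbol Z$ locally, and her oracle supplies its entries, again as in Ref.~\cite{tang}. So $M$ uses of Eq.~\eqref{eq:ip}, with $U\ge\max|Z_{ji}|$ and $V\ge\max|y_i|$, give every parameter with standard error at most $\epsilon$.

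For data normalized to $[-1,1]$ we can take $V=1$ and $U=\kappa$. Indeed, $|Z_{ji}|\le\|\boldsymbol A^{-1}\|_\infty$ and $\|\boldsymbol A\|_\infty\ge A_{00}=1$. This gives
\begin{equation}
\mathcal C\le\frac{4M\kappa(n+2)}{\epsilon}
\label{eq:ls}
\end{equation}
with at most $8M\kappa/\epsilon$ oracle calls, and proves (ii).

For data of arbitrary scale, Ref.~\cite{tang} states the cost $22.052\cdot2^{u+v}M\log_2(N)/\epsilon$, where $2^u$ and $2^v$ are the leading binary places of the entries of $\boldsymbol Z$ and $\boldsymbol y$. With $U=2^{u+1}$ and $V=2^{v+1}$, Eq.~\eqref{eq:ip} gives $16\cdot2^{u+v}M(n+2)/\epsilon$. This has the same order for all $N$ and is smaller for $N\ge256$.

If the parameters are wanted as a quantum state, Alice prepares it from her estimates without further communication. The mean square residual of her predictions $\hat y_i$ is $\overline{y^2}+\overline{\hat y^2}-2\overline{y\hat y}$. To evaluate it, Bob sends a rounded value of $\overline{y^2}$ and they use Eq.~\eqref{eq:ip} once more.

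\paragraph*{Softmax classifier.}
Let $y_i\in\{c_1,\dots,c_q\}$, and let the attributes lie in $[-1,1]$. The model gives class $c_j$ a probability proportional to $e^{\boldsymbol\lambda_j^T\boldsymbol x}$. Stack the $\boldsymbol\lambda_j$ into a vector $\Lambda$. The average cross-entropy, in natural units, is $F(\Lambda)-g\cdot\Lambda$, where
\begin{equation}
F=\frac1N\sum_i\ln\sum_je^{\boldsymbol\lambda_j^T\boldsymbol x_i},\quad
g_{jm}=\frac1N\sum_ix_{i,m}1_{y_i=c_j}.
\end{equation}
The softmax equations are $\nabla F=g$. The smooth convex function $F$ is known to Alice, and each $g_{jm}$ is an inner product with $U=V=1$. By Eq.~\eqref{eq:ip}, she obtains an estimate $g+e$, with standard error at most $\delta$ in each entry, at cost
\begin{equation}
\mathcal C\le\frac{4Mq(n+2)}{\delta}.
\label{eq:soft}
\end{equation}
This is the first part of (iii).

What remains is classical error propagation. It needs a conditioning hypothesis, since separable data have no finite optimum at all. The table of Ref.~\cite{tang} includes a factor $\kappa$ here, but its main text defines $\kappa$ only for linear fitting, so we state the hypothesis explicitly. Remove the redundancy of the model by fixing $\boldsymbol\lambda_q=0$ and dropping the corresponding entries of $g$. Let the optimum $\Lambda_*$ lie in the interior of a compact convex search region $\mathcal D$. The Hessian $\nabla^2F$ plays the role of $\boldsymbol A$, and $\kappa_s$ denotes a bound on $\|(\nabla^2F)^{-1}\|_\infty$. Alice outputs a minimizer $\hat\Lambda$ of $F(\Lambda)-(g+e)\cdot\Lambda$ over $\mathcal D$. Put $\Delta=\hat\Lambda-\Lambda_*$.

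Suppose first that the bound $\kappa_s$ holds throughout $\mathcal D$. No eigenvalue of a matrix exceeds its norm, so $\nabla^2F\succeq I/\kappa_s$ there. Together with $\nabla F(\Lambda_*)=g$ and the optimality of $\hat\Lambda$, this gives
\[
|\Delta|^2/\kappa_s\le\bigl(\nabla F(\hat\Lambda)-g\bigr)\cdot\Delta\le e\cdot\Delta .
\]
Hence $|\Delta|\le\kappa_s|e|$ in the Euclidean norm. For every $\epsilon$, the choice $\delta=\epsilon/\kappa_s$ makes the mean square error, averaged over the parameters, at most $\epsilon^2$. The cost is
\begin{equation}
\mathcal C=O\!\left(\frac{Mq\kappa_s\log_2N}{\epsilon}\right).
\label{eq:softpar}
\end{equation}

For small $\epsilon$, the same order of cost controls each parameter separately, and the bound $\kappa_s$ is needed only at $\Lambda_*$. Let $J=[\nabla^2F(\Lambda_*)]^{-1}$. The inverse function theorem and convexity give $|\Delta-Je|\le C|e|^2$ for small $e$. Since $\mathcal D$ is bounded, this holds for all $e$ after enlarging $C$. Take each entry of $g+e$ to be the median of five independent runs. If the median is off by more than $s\delta$, so are three of the runs. By Chebyshev's inequality this has probability at most $10s^{-6}$. Integrating over $s$ gives $\E e_{jm}^2\le6\delta^2$ and $\E e_{jm}^4\le21\delta^4$. By the triangle inequality, each parameter has standard error at most $\sqrt6\,\kappa_s\delta+C'\delta^2$, with $C'$ independent of $\delta$. With $\delta=\epsilon/(3\kappa_s)$, this is at most $\epsilon$ once $\epsilon$ is below a threshold depending on the data and $\mathcal D$. The cost is again Eq.~\eqref{eq:softpar}, which completes (iii).

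The fraction $p$ of correct predictions $\hat y_i$ is estimated like the correlation. Let $B\ket i=-\ket i$ if $\hat y_i=y_i$, and $B\ket i=\ket i$ otherwise, so that $\mu=1-2p$. Alice sends the index together with $\hat y_i$, or with a blank symbol when $c=0$. Bob flips the sign if the symbol equals $y_i$ and returns the message, and Alice erases the symbol. Each message has $n+\lceil\log_2(q+1)\rceil$ qubits, so Eq.~\eqref{eq:var} gives $\mathcal C=O(\log_2(Nq)/\epsilon)$.

\paragraph*{Conclusion and Outlook.}
Each of the communication bounds above comes from Eq.~\eqref{eq:key} with a suitable choice of $B$. The identity also shows where the quantum advantage arises. Averaging the two neighbors of $G^k\ket a$ multiplies it by exactly $\mu$. The only error comes from the variation of the clock amplitudes, which change on a scale of $T$ steps, and so the error is of order $1/T$.

The freedom to choose $\ket a$ gives slightly more when only communication is counted. For the parameter $\lambda_j$, let $\ell=\frac1N\sum_i|Z_{ji}|$. Alice gives index $i$ the amplitude $\sqrt{|Z_{ji}|/(N\ell)}$ and uses $W(\operatorname{sgn}Z_{ji})$ as her factor in Eq.~\eqref{eq:real}. For normalized data, $\mu=\lambda_j/\ell$ and $\ell^2\le\frac1N\sum_iZ_{ji}^2=(\boldsymbol A^{-1})_{jj}\le\kappa$. So $\kappa$ can be replaced by $\sqrt\kappa$ in Eq.~\eqref{eq:ls}, at the price of a data-dependent local state preparation. It would be interesting to find an equally short argument that treats all $M$ parameters at once and reduces the factor $M$.

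\end{document}
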